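# Partial Cuts and Intervention-Only Causal Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Intervention-only causal discovery tests an edge by clamping a vertex cut between its endpoints, so cuts of size $\kappa$ call for interventions on $\kappa+1$ nodes. We ask what can be learned when only part of a cut can be clamped at a time. We study acyclic linear models whose coefficients vary across units with arbitrary dependence. We assume that mean edge coefficients are at least $\lambda$ in absolute value, that the absolute mean path weights between any two nodes sum to at most $1$, and that every non-edge has a cut of size at most $\kappa$. As $\lambda\to0$ with $\log(1/\lambda)=o(\kappa)$, the smallest intervention size that identifies every such graph is $(1+o(1))\sqrt{2\kappa\log(1/\lambda)}$. Mean responses suffice above this threshold, and full joint distributions do not suffice below it. Well above the threshold, with interventions on $p\kappa\le\kappa$ nodes, the worst-case precision required of mean responses is $\lambda^{(1+o(1))/\omega(p)}$, where $\omega(p)=\frac2\pi\arcsin\frac{p}{2-p}$. A polynomial-time algorithm attains both limits.

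## 1. Introduction

**Intervention-Only Discovery** Mazaheri et al. (2025) learn a causal DAG from the changes in means that interventions produce. Their faithfulness assumption asks only that edge coefficients be bounded away from zero, so paths may cancel. To test $i\to j$, they clamp a set that blocks every other path and then perturb $i$. With $k$-node interventions, this recovers the *$k$-robust transitive closure*, which retains every non-edge that cannot be cut by fewer than $k$ vertices. Mazaheri et al. (2026) extend the method to nonparametric models.

**Motivation** This test has no use for a set that blocks only some paths. How much do such partial cuts reveal?

If all units share the same linear coefficients, no cut is needed. Single-node interventions give the total-effect matrix $(I-A)^{-1}$, which can be inverted (Eberhardt et al., 2010). A population of cells, however, need not share one matrix $A$. When coefficients vary together across units, the mean of a product is not the product of the means, and inversion fails. The cut test survives, since a blocked path contributes nothing in any unit. Heterogeneous linear populations are therefore a natural place to ask whether the whole cut is needed.

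### 1.1. Contributions

Section 3 defines the class $\mathcal M(\kappa,\lambda)$ of heterogeneous linear models with edge strength at least $\lambda$, gain at most $1$, and cuts of size at most $\kappa$ for all non-edges. Section 4 gives an algorithm that clamps random parts of a cut and extrapolates to the whole.

**Theorem 1.1** (informal). *As $\lambda\to0$ with $\log(1/\lambda)=o(\kappa)$, interventions on $(1+o(1))\sqrt{2\kappa\log(1/\lambda)}$ nodes are necessary and sufficient to identify every graph in $\mathcal M(\kappa,\lambda)$. Sufficiency uses only means. Necessity holds even given all joint interventional distributions.*

Under the same strength and gain assumptions, $k$-node interventions thus recover a robust transitive closure of order about $k^2/(2\log(1/\lambda))$, compared with order $k$ for the cut test. We also determine the price in precision.

**Theorem 1.2** (informal). *Let $\lambda\to0$ and $\sqrt{\kappa\log(1/\lambda)}\ll k\le\kappa$. Identifying every graph in $\mathcal M(\kappa,\lambda)$ from $k$-node mean responses requires precision $\lambda^{(1+o(1))/\omega(k/\kappa)}$, and this precision suffices.*

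Related work and all proofs are in the appendices.

## 2. Preliminaries

### 2.1. Notation

We write $\mathcal G$ for a DAG on $n$ vertices and identify $V_i$ with its index $i$. Paths are directed and logarithms are natural. A *cut* for $(i,j)$ is a set $\mathbf Z\not\ni i,j$ that meets every path from $i$ to $j$ with at least two edges. The minimum size of a cut is $\kappa_{\mathcal G}(i,j)$. Adding to $\mathcal G$ every edge $i\to j$ with $\kappa_{\mathcal G}(i,j)>\kappa$ gives $\mathcal G^{(\kappa)}$, the $(\kappa+1)$-robust transitive closure.

### 2.2. Heterogeneous Linear Models

Each unit independently draws bounded coefficients $\alpha$ and integrable noise $N$, and obeys
$$V_j=\sum_{i\in\mathbf{PA}(j)}\alpha_{ij}V_i+N_j .$$
The joint law of $(\alpha,N)$ is arbitrary, so hidden cell types and confounding are allowed. The *weight* of a path $P$ is $\mu(P)=\mathbb E\prod_{e\in P}\alpha_e$. For $\mathbf C\not\ni i,j$, define the *response*
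$$\theta_{ij}(\mathbf C)=\mathbb E[V_j\mid \mathrm{do}(V_i=1,\mathbf C=0)]-\mathbb E[V_j\mid \mathrm{do}(V_i=0,\mathbf C=0)].$$
Expanding the structural equations gives
$$\theta_{ij}(\mathbf C)=\sum_{P:\,i\rightsquigarrow j,\ P\cap\mathbf C=\emptyset}\mu(P).\tag{1}$$
Responses are the quantitative form of conditional change sets. We compare two clamped values of $V_i$ because its natural value may be correlated with the coefficients. The *table* $\Theta_k$ lists all responses with $|\mathbf C|<k$.

## 3. Faithfulness, Gain and Resolution

**Definition 3.1.** A model belongs to $\mathcal M(\kappa,\lambda)$ if it satisfies three conditions.

1. *Intervention-adjacency (IA) faithfulness:* $|\mathbb E\alpha_{ij}|\ge\lambda$ for every edge.
2. *Unit gain:* $\sum_{P:i\rightsquigarrow j}|\mu(P)|\le1$ for all $i\ne j$.
3. *Small cuts:* $\kappa_{\mathcal G}(i,j)\le\kappa$ whenever $i\to j$ is not an edge.

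Condition 1 is the assumption of Mazaheri et al. (2025), applied to mean coefficients. Condition 3 bounds the parameter $\kappa_{\max}$ of their 2026 paper.

Condition 2 is our addition, and it permits exact cancellation. For nonnegative coefficients, it says that mean total effects are at most $1$. It also holds whenever $\sum_i|\alpha_{ij}|\le1$ for every node in every unit. If the gain is bounded by $B\ge1$, our positive results apply with $\lambda/B$ after dividing responses by $B$.

**Definition 3.2** (Resolution). Let $\rho(\kappa,k,\lambda)$ be the infimum of $\|\Theta_k(M)-\Theta_k(M')\|_\infty$ over all $M,M'\in\mathcal M(\kappa,\lambda)$ with the same vertices and different graphs.

Tables with errors below $\rho/2$ determine the graph, while larger errors can leave it ambiguous. Throughout, $\kappa\ge2$, $1\le k\le\kappa$ and $0<\lambda\le1/8$.

## 4. Partial Cuts

Let $\mathbf Z$ be a cut for $(i,j)$. Pad it to size $\kappa$ with dummy vertices, whose clamping has no effect. Let $w_s$ be the total weight of the paths from $i$ to $j$ that meet $\mathbf Z$ exactly $s$ times. Then $\|w\|_1\le1$, and $w_0$ is the mean direct effect.

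A uniformly random $t$-subset of $\mathbf Z$ misses a given $s$-subset with probability
$$h_s(t)=\binom{\kappa-s}{t}\Big/\binom{\kappa}{t}=\binom{\kappa-t}{s}\Big/\binom{\kappa}{s}.$$
By (1), the average of $\theta_{ij}(\mathbf C)$ over all $t$-subsets $\mathbf C\subseteq\mathbf Z$ is
$$F_w(t)=\sum_{s=0}^{\kappa}w_sh_s(t).$$
The cut test reads off $F_w(\kappa)=w_0$. We can observe only $t<k$, so the relevant margin is
$$\Gamma=\min\Big\{\max_{t<k}|F_w(t)|\ :\ w\in\mathbb R^{\kappa+1},\ |w_0|\ge\lambda,\ \|w\|_1\le2\Big\}.$$
Taking $w=(\lambda,0,\dots,0)$ shows that $\Gamma\le\lambda$.

### 4.1. Algorithm

The Partial Cut algorithm takes $\kappa,k,\lambda$ and a tolerance $\delta$. Its two stages follow the $k$-RIC algorithm of Mazaheri et al. (2025), with a new edge test.

1. Draw $i\to j$ whenever $|\hat\theta_{ij}(\emptyset)|>\lambda/2$. Let $\mathcal H$ be the transitive closure, and number the vertices in a topological order.
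2. Visit the edges $i\to j$ of $\mathcal H$ in increasing order of $j-i$.
   - If $(i,j)$ has no cut of size at most $\kappa$ in the current $\mathcal H$, keep the edge.
   - Otherwise, find such a cut and obtain estimates $\hat F(t)$ for $t<k$. Delete the edge if some $v$ with $v_0=0$ and $\|v\|_1\le1$ satisfies $\max_{t<k}|F_v(t)-\hat F(t)|\le\delta$.

Each test requires one minimum cut and one linear program.

**Proposition 4.1.** *Under Conditions 1 and 2, if every estimate has error at most $\delta<\Gamma/2$, the algorithm returns $\mathcal G^{(\kappa)}$. Under Condition 3 this is $\mathcal G$. Consequently, $\rho\ge\Gamma$.*

### 4.2. Guarantees

Let $b_j=\binom{2\kappa}{\kappa+j}/\binom{2\kappa}{\kappa}$, which is zero for $j>\kappa$.

**Theorem 4.2** (Threshold).

(a) *If $b_k\le\lambda^2/5$, then $\rho\ge\Gamma>0$. This holds whenever $k\ge\sqrt{(2\kappa+1)\log(3/\lambda)}$.*

(b) *If $b_{k+\lceil\sqrt\kappa\rceil}\ge\lambda^2$, then two models in $\mathcal M(\kappa,\lambda)$ with different graphs have the same joint distribution under every do-intervention on at most $k$ nodes.*

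(c) *For $k=\kappa$, the conclusion of (a) holds if $\lambda>2^{1-\kappa}$, and that of (b) holds if $\lambda\le2^{-\kappa}$.*

Since $-\log b_j\sim j^2/\kappa$ for $j=o(\kappa)$, parts (a) and (b) give Theorem 1.1. Part (c) shows that all $\kappa+1$ nodes are needed only when edges can be exponentially weak relative to the gain.

**Theorem 4.3** (Resolution). *Let $p=k/\kappa$ and $\omega=\omega(p)=\frac2\pi\arcsin\frac p{2-p}$.*

(a) *If $k\ge8\sqrt{\kappa\log(2/\lambda)}$, then $\rho\ge\Gamma\ge(\lambda/2)^{2\pi/p}$.*

(b) *For every $\varepsilon\in(0,1)$ there is $K$ such that, whenever $\lambda\le1/K$ and $k\ge K\sqrt{\kappa\log(1/\lambda)}$,*
$$\lambda^{(1+\varepsilon)/\omega}\le\Gamma\le\rho\le\lambda^{(1-\varepsilon)/\omega}.$$

Part (b) is Theorem 1.2. To express it in samples, let a *bulk experiment* choose an intervention on at most $k$ nodes with values in $[-1,1]$. It returns the vector of means plus independent standard Gaussian noise.

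**Corollary 4.4.** *If $\Gamma>0$, then $O(n^2k\,\Gamma^{-2}\log(nk))$ bulk experiments recover any graph in $\mathcal M(\kappa,\lambda)$ with probability $0.9$. Under the hypotheses of Theorem 4.3(b), every adaptive method with this success probability needs $\Omega(\lambda^{-2(1-\varepsilon)/\omega})$ experiments, already for $n=\kappa+2$.*

## 5. Numerical Illustration

We ran no experiments; these values come from the formulas. For $\kappa=100$ and $\lambda=0.1$, the cut test uses up to $101$ nodes. With exact responses, Theorem 4.2 shows that $25$ nodes suffice and $11$ do not. In the regime of Theorem 4.3(b), the precision exponents are as follows.

| Fraction $p$ of the cut | $1$ | $2\sqrt2-2$ | $2/3$ | $1/2$ | $p\to0$ |
|---|---|---|---|---|---|
| Exponent $1/\omega(p)$ | $1$ | $2$ | $3$ | $\approx4.62$ | $\sim\pi/p$ |

## 6. Conclusion

In heterogeneous linear populations of bounded gain, partial cuts identify edges well beyond the $k$-robust transitive closure. Any fixed fraction of a cut costs a polynomial in $1/\lambda$, once $\kappa$ is large compared with $\log(1/\lambda)$.

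We have not determined the resolution within a constant factor of the threshold. The lower bound on precision concerns means, and unit-level data may do better. The models behind Theorem 4.2(b) use large coefficients and confounded noise. With coefficients in $[-1,1]$ and independent Gaussian noise, we prove the same lower bound only for means.

## Related Works

**Intervention Size** The closest results are those of Mazaheri et al. (2025; 2026), who use $\kappa+1$ nodes. Our results are consistent with their nonparametric equivalence classes, because we use linearity and the magnitudes of changes. Kocaoglu et al. (2017) also expose edges by blocking competing paths. For mixtures of DAGs, Varıcı et al. (2024) show that independence tests need interventions on one more node than the number of parents in the worst case. Glynn (2012) discusses why products of average effects fail under heterogeneity.

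**Approximate Inclusion–Exclusion** Recovering $w_0$ from exact values of $F_w$ is a signed version of the problem of Linial & Nisan (1990) and Kahn et al. (1996). For that scalar problem, the order $\sqrt{\kappa\log(1/\lambda)}$ is the known approximate degree of OR (Buhrman et al., 1999). Alman et al. (2016) use discrete Chebyshev polynomials for such approximations, and Špalek (2008) constructs explicit dual witnesses. We derive the leading constant that we need and turn dual witnesses into indistinguishable causal models.

**Noisy Extrapolation** Bounding a constant coefficient by values near $1$ follows Borwein et al. (1999). Similar arguments appear in population recovery (Moitra & Saks, 2013; De et al., 2017; Polyanskiy et al., 2017). The slit disk and its extremal Blaschke products come from the classical Milloux problem (Heins, 1945). We transfer these tools to subsets of bounded size, uniformly in $k/\kappa$.

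## A. Correctness of the Algorithm

*Proof of Proposition 4.1.* Since $\delta<\lambda/2$, step 1 draws $i\to j$ only when $j$ is a descendant of $i$. It draws every edge of $\mathcal G$ that has no parallel path, by (1) and Condition 1. These edges form the transitive reduction, so $\mathcal H$ starts as the transitive closure of $\mathcal G$.

We show by induction that a visited edge is kept exactly when it belongs to $\mathcal G^{(\kappa)}$. When $i\to j$ is visited, we have $\mathcal G\subseteq\mathcal H$. Every edge on a longer path from $i$ to $j$ has already been visited.

A cut for $(i,j)$ in $\mathcal H$ is a cut in $\mathcal G$. Conversely, let $\mathbf Z$ be a cut in $\mathcal G$ of size at most $\kappa$, and suppose a path in $\mathcal H$ from $i$ to $j$ with at least two edges avoids it. Each edge $u\to v$ of this path outside $\mathcal G$ has $\kappa_{\mathcal G}(u,v)>\kappa$. It can therefore be replaced by a path in $\mathcal G$ that avoids $\mathbf Z$. The resulting path contradicts the choice of $\mathbf Z$. Hence the test is run exactly when $\kappa_{\mathcal G}(i,j)\le\kappa$.

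If the tested edge is absent from $\mathcal G$, then $v=w$ is feasible. If it is present and some $v$ is feasible, then $|w_0-v_0|\ge\lambda$ and $\|w-v\|_1\le2$. But $\max_{t<k}|F_{w-v}(t)|\le2\delta<\Gamma$, a contradiction. This completes the induction.

Finally, suppose two tables are at distance less than $\Gamma$. Running the algorithm on their midpoint returns the graph of each model, so the graphs agree. □

## B. Indistinguishable Models

Call $w\in\mathbb R^{\kappa+1}$ *admissible* if $w_0=\lambda$ and $\sum_{s\ge1}|w_s|\le1$. Let $\mathcal G_+$ be the complete DAG on $0<1<\dots<\kappa+1$. Let $\mathcal G_-$ be the same graph without $0\to\kappa+1$. Both satisfy Condition 3.

**Lemma B.1.** *For every admissible $w$, there are models $M_\pm\in\mathcal M(\kappa,\lambda)$ with graphs $\mathcal G_\pm$ whose responses agree except that*
$$\theta^+_{0,\kappa+1}(\mathbf C)-\theta^-_{0,\kappa+1}(\mathbf C)=F_w(|\mathbf C|).$$

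(a) *The models can be chosen with coefficients in $[-1,1]$ and independent standard Gaussian noise.*

(b) *If $F_w(t)=0$ for all $t<k$, they can instead be chosen to have the same joint distribution under every do-intervention on at most $k$ nodes.*

*Proof.* For $S\subseteq\{1,\dots,\kappa\}$, let $P_S$ be the path from $0$ to $\kappa+1$ with interior $S$. Put $W(S)=w_{|S|}/\binom{\kappa}{|S|}$. We will arrange the following weights:

- every edge of $\mathcal G_-$ has weight $1/8$;
- $P_S$ has weight $\pm W(S)/2$ in $M_\pm$ for $S\neq\emptyset$;
- $P_\emptyset$ has weight $\lambda$ in $M_+$;
- all other paths have weight $0$.

These weights satisfy Conditions 1 and 2. By (1), the only difference in responses is $\sum_{S\cap\mathbf C=\emptyset}W(S)=F_w(|\mathbf C|)$.

In both constructions, a unit is of *background type* with probability $1/2$. It draws independent fair bits $\xi_u$ and sets $\alpha_{uv}=\xi_u(1-\xi_v)$ on the edges of $\mathcal G_-$. Two consecutive coefficients have product zero. This type therefore contributes $1/8$ to each of these edges and nothing to longer paths. Unspecified coefficients are zero.

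(a) For each $S\ne\emptyset$, a unit is of type $S$ with probability $|W(S)|/2$. These probabilities sum to at most $1/2$, and any remaining units have zero coefficients on $\mathcal G_-$. In type $S$, the coefficients along $P_S$ are uniform signs conditioned on having product $\pm\operatorname{sign}W(S)$. Proper subproducts have mean zero, so this type contributes only to $P_S$. In $M_+$, also set $\alpha_{0,\kappa+1}=\lambda$ in every unit. Add independent standard Gaussian noise.

(b) Put $c_R=\sum_{S\supseteq R}W(S)$. Inclusion–exclusion and Möbius inversion give
$$c_R=\sum_{C\subseteq R}(-1)^{|C|}F_w(|C|),\qquad W(S)=\sum_{R\supseteq S}(-1)^{|R|-|S|}c_R.\tag{2}$$
In particular, $c_R=0$ when $|R|<k$. Let $\nu$ be the number of sets $R$ with $|R|\ge k$, and give each of them a type with probability $1/(2\nu)$.

Write $R=\{r_1<\dots<r_\ell\}$, with $r_0=0$ and $r_{\ell+1}=\kappa+1$. In $M_\pm$, draw uniform signs $x_0,\dots,x_\ell$ conditioned on having product $\pm1$. Let $X$ have entries $X_{r_0r_1}=\nu c_Rx_0$ and $X_{r_ur_{u+1}}=x_u$ for $1\le u\le\ell$, and zeros elsewhere. Let $E$ be the matrix unit at $(0,\kappa+1)$. We prescribe the unit's total-effect matrix,
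$$T=I+X+(-1)^\ell\nu c_RE.$$
Because $XE=EX=E^2=0$, its coefficient matrix $A=(\alpha_{uv})$ is
$$A=I-T^{-1}=X-X^2+X^3-\dots+(-1)^\ell\nu c_RE.$$

Thus $\alpha_{0,\kappa+1}$ is $0$ in $M_-$ and $2(-1)^\ell\nu c_R$ in $M_+$. For $\emptyset\ne S\subseteq R$, the product along $P_S$ is $\pm(-1)^{|R|-|S|}\nu c_R$. Every other path product is zero or a constant times a proper nonempty subproduct of the signs, and so has mean zero. Averaging over $R$ and using (2) gives the required weights.

For every type, set $N=(I-A)^\top Y$ with $Y$ an independent standard Gaussian vector. Under $\mathrm{do}(\mathbf V_J=a)$, only the equations in $J$ change. Hence $\mathbf V=Y+T^\top u$ for a vector $u$ supported on $J$, where $T=(I-A)^{-1}$. The constraint $\mathbf V_J=a$ gives $u_J=(T_{JJ}^\top)^{-1}(a-Y_J)$; the matrix is invertible because it is unit triangular.

So $\mathbf V$ is a function of $Y$, $a$ and the rows of $T$ indexed by $J$. In type $R$, each row involves at most one of the $\ell+1>k$ signs. Any $k$ of these signs are independent and uniform in both models. The background type is also the same in both models, so the distributions agree whenever $|J|\le k$. □

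## C. The Threshold

*Proof of Theorem 4.2.* As a function of $s$,
$$h_s(t)=\prod_{u=0}^{t-1}\Big(1-\frac{s}{\kappa-u}\Big)$$
is a polynomial of degree exactly $t$. So $F_w(t)=0$ for all $t<k$ exactly when $w$ is orthogonal, on $\{0,\dots,\kappa\}$, to all polynomials of degree less than $k$.

For $1\le j\le\kappa$, we also have
$$-\log b_j=\sum_{u=1}^j\log\frac{\kappa+u}{\kappa-u+1}=2\sum_{u=1}^j\operatorname{artanh}\frac{u-1/2}{\kappa+1/2}\ge\frac{j^2}{\kappa+1/2}.\tag{3}$$
This proves the second sentence of (a), and shows that $-\log b_j\sim j^2/\kappa$ for $j=o(\kappa)$.

The discrete Chebyshev polynomials $Q_j$ are orthogonal on $\{0,\dots,\kappa\}$. They have degree $j$ and satisfy
$$Q_j(0)=1,\qquad\|Q_j\|_2^2=\frac{(\kappa+j+1)!\,(\kappa-j)!}{(2j+1)\,\kappa!^2}$$
(Koekoek et al., 2010, §9.5, with both parameters zero). Hence $\|Q_j\|_2^{-2}=b_j-b_{j+1}$.

Let $e_0$ be the indicator of $0$, and let $\pi_m$ be its orthogonal projection onto the polynomials of degree less than $m$. Telescoping gives $\|\pi_m\|_2^2=\pi_m(0)=1-b_m$. Therefore
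$$\sum_{s\ge1}\pi_m(s)^2=b_m(1-b_m).\tag{4}$$

(a) Suppose $\Gamma=0$. Then some $w$ with $|w_0|\ge\lambda$ and $\|w\|_1\le2$ is orthogonal to $\pi_k$. By (4), $\lambda(1-b_k)\le2\sqrt{b_k(1-b_k)}$. This gives $\lambda^2\le4b_k/(1-b_k)\le4\lambda^2/(5-\lambda^2)<\lambda^2$, a contradiction.

(b) Let $d=\lceil\sqrt\kappa\rceil$, so that $b_d\le1/2$ by (3). The hypothesis implies $k+d\le\kappa$. Consider the pointwise product
$$\psi=(e_0-\pi_{k+d})\,\pi_d.$$
The first factor is orthogonal to all polynomials of degree less than $k+d$. So $\psi$ is orthogonal to those of degree less than $k$. Moreover, $\psi(0)=b_{k+d}(1-b_d)$. Cauchy–Schwarz and (4) give
$$\sum_{s\ge1}|\psi(s)|\le\sqrt{b_{k+d}\,b_d(1-b_d)}\le\sqrt{b_{k+d}}\,(1-b_d).$$
Thus $w=\lambda\psi/\psi(0)$ has $\sum_{s\ge1}|w_s|\le\lambda/\sqrt{b_{k+d}}\le1$. Apply Lemma B.1(b).

(c) The vectors orthogonal to all polynomials of degree less than $\kappa$ are $w_s=w_0(-1)^s\binom\kappa s$. Their $\ell_1$ norm is $2^\kappa|w_0|$. Hence $\Gamma>0$ if $2^\kappa\lambda>2$. If $2^\kappa\lambda\le1$, the choice $w_0=\lambda$ is admissible, and Lemma B.1(b) applies. □

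## D. The Resolution

Write $g_w(z)=\sum_sw_sz^s$, $L=\log(1/\lambda)$ and $a=p/(2-p)$. We will use $a\ge p/2$ and $\omega\ge2a/\pi\ge p/\pi$. The hypothesis $k\ge K\sqrt{\kappa L}$ then implies
$$k\ge K^2L/p\ge K^2L/(\pi\omega).\tag{5}$$

### D.1. Lower Bounds

The function
$$U(z)=\frac2\pi\operatorname{Re}\arcsin\frac{a(1+z)}{1-z}$$
is bounded and harmonic on the unit disk minus the slit $[1-p,1)$. Its boundary values are $1$ on the slit and $0$ on the circle, except at $z=1$. Also, $U(0)=\omega(p)$. The maximum principle gives the two-constants inequality: a polynomial $g$ bounded by $1$ on the disk satisfies
$$|g(0)|\le\Big(\max_{[1-p,1]}|g|\Big)^{\omega(p)}.\tag{6}$$

Let $w$ attain $\Gamma$. Fix $\eta\in(0,1)$ and put $p'=(1-\eta)p$. For $x\in[0,p']$, let $B\sim\mathrm{Binomial}(\kappa,x)$. A uniform subset of size $B$ contains each element independently with probability $x$, so $\mathbb EF_w(B)=g_w(1-x)$.

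We have $|F_w|\le2$ everywhere, and the Chernoff bound gives $\Pr(B\ge k)\le e^{-\eta^2k/2}$. Thus $|g_w|\le\Gamma+2e^{-\eta^2k/2}$ on $[1-p',1]$. Applying (6) to $g_w/2$ with $p'$ yields
$$\Gamma\ge2(\lambda/2)^{1/\omega(p')}-2e^{-\eta^2k/2}.\tag{7}$$

For Theorem 4.3(a), take $\eta=1/2$, so that $1/\omega(p')\le2\pi/p$. The hypothesis gives
$$k/8\ge(8/p)\log(2/\lambda)\ge(2\pi/p)\log(2/\lambda)+\log2.$$
Substituting into (7) proves the claim.

For the lower bound in (b), note that $\omega(p)/p$ extends to a positive continuous function on $[0,1]$. So there is $\eta=\eta(\varepsilon)$ with $1/\omega(p')\le(1+\varepsilon/2)/\omega(p)$ for all $p$. For large $K$, the first term of (7) is at least $2\lambda^{(1+\varepsilon)/\omega}$. By (5), the subtracted term is at most $\lambda^{(1+\varepsilon)/\omega}$. □

### D.2. The Upper Bound

We construct a polynomial that is small near the slit. The first lemma converts this into a bound on $F_w$.

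**Lemma D.1.** *Suppose $w_s=0$ for $s>\kappa/2$. Let $0<t<\kappa$, $q=t/\kappa$ and $\eta>0$. Then*
$$|F_w(t)|\le4\Big(\max_{|z-(1-q)|\le\eta}|g_w(z)|+\|w\|_1(1+\eta^2/q)^{-\kappa/8}\Big).$$

*Proof.* Put $u=1-q+qe^{i\phi}$, $z=(1-q)/u$ and $\beta=\binom\kappa tq^t(1-q)^{\kappa-t}$. Extracting the coefficient of $e^{it\phi}$ in $u^{\kappa-s}$ gives
$$F_w(t)=\frac1{2\pi\beta}\int_{-\pi}^{\pi}u^\kappa g_w(z)e^{-it\phi}\,d\phi.$$
Direct calculation shows that
$$|u|^2=1-4q(1-q)\sin^2(\phi/2),\qquad|z-(1-q)|^2=q(1-q)(|u|^{-2}-1).$$
If $|z-(1-q)|>\eta$, then $|u|^{-2}>1+\eta^2/q$. The degree bound also gives $|u^\kappa g_w(z)|\le\|w\|_1|u|^{\kappa/2}$. So for every $\phi$, the modulus of the integrand is at most $|u|^{\kappa/4}$ times the parenthesis in the statement.

Let $\sigma^2=\kappa q(1-q)$. Then $|u|^{\kappa/4}\le e^{-\sigma^2\phi^2/(2\pi^2)}$, which has integral at most $\pi\sqrt{2\pi}/\sigma$. Finally, $\beta\ge1/(\sqrt8\,\sigma)$ (Cover & Thomas, 2006, Lemma 17.5.1). The resulting constant is $2\sqrt\pi<4$. □

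**Lemma D.2.** *For every $\varepsilon\in(0,1)$ there are constants $\Lambda,C_0>0$ and an analytic function $f$ on $\operatorname{Re}y>0$, real on the real axis, such that:*

1. *$|f(y)|\le1$ and $|y^2f'(y)|\le C_0$ everywhere;*
2. *$f(y)\ge\exp\big(-\frac{2\Lambda}\pi\arcsin\frac1y\big)$ for $y\ge1$;*
3. *$|f(y)|<e^{-(1-\varepsilon)\Lambda}$ for $0<y\le1$.*

*Proof.* For a small $\Delta>0$, set
$$y_j=\frac1{\cosh(j\Delta)},\qquad f(y)=\prod_{j\ge1}\frac{y-y_j}{y+y_j},\qquad\Lambda=\frac{\pi^2}{2\Delta}.$$
The product converges locally uniformly because $\sum_jy_j<\infty$. Each factor has modulus at most $1$ and derivative of modulus at most $2y_j/|y|^2$. This proves (1).

For $y\ge1$, put $\xi=1/y$. Comparing a decreasing sum with its integral gives
$$-\log f(y)\le\frac1\Delta\int_0^\infty\log\frac{\cosh x+\xi}{\cosh x-\xi}\,dx=\frac\pi\Delta\arcsin\xi.$$
To evaluate the integral, note that it vanishes at $\xi=0$ and has derivative $\pi/\sqrt{1-\xi^2}$. This proves (2).

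For $y\le1$, write $1/y=\cosh x_0$ and let $\chi(x)=\log\coth(|x|/2)$. The sum-to-product identities give
$$-\log|f(y)|=\sum_{j\in\mathbb Z\setminus\{0\}}\chi(x_0+j\Delta).$$
On each side of $0$, the $m$-th nearest of these points is within distance $(m+1)\Delta$. Since $\chi$ decreases in $|x|$, the sum is at least $\frac2\Delta\int_{2\Delta}^\infty\chi$. As $\int_0^\infty\chi=\pi^2/4$, this exceeds $(1-\varepsilon)\Lambda$ for small $\Delta$. □

*Proof of the upper bound in Theorem 4.3(b).* All constants below depend only on $\varepsilon$. By continuity, choose $\tau\in(0,1/4)$ so that the inequality in Lemma D.2(3) holds on $(0,1+4\tau]$. Then choose $\tau'\in(0,\tau/8)$ so that it holds at all complex points within distance $4\tau'$ of $[\tau,1+4\tau]$.

*Construction.* On the unit disk, define
$$y(z)=\frac{1-z}{a(1+z)},\qquad m=\Big\lfloor\frac{(1-\varepsilon)L}{\Lambda\omega}\Big\rfloor,\qquad H(z)=(1-z)^2f(y(z))^m=\sum_sH_sz^s.$$
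Lemma D.2(2) gives $H_0\ge e^{-\Lambda\omega m}\ge\lambda^{1-\varepsilon}$.

Since $(1-z)^2y'(z)=-2a\,y(z)^2$, Lemma D.2(1) gives $|H'|\le4+2amC_0$. This is $O(L)$ because $\omega\ge2a/\pi$. Parseval's identity and Cauchy–Schwarz now yield
$$\sum_s|H_s|\le1+\frac{\pi}{\sqrt6}\sup|H'|\le C_1L.$$
Put $r=1-2\tau a$. Define $v_s=H_sr^s$ for $s\le\kappa/2$, and $v_s=0$ otherwise.

*Smallness near the slit.* Let $z_0\in[1-p,1]$ and $|z-z_0|\le\eta:=\tau'a$. Then $|rz|\le1-\tau a$, so
$$|g_v(z)-H(rz)|\le C_1L(1-\tau a)^{\kappa/2}.$$
On $[0,1]$, the function $y$ is decreasing, $|y'|\le2/a$, and $y(1-p)=1$. Together with $rz_0\le r$, these facts give $y(rz_0)\in[\tau,1+4\tau]$. Moreover,
$$|y(rz)-y(rz_0)|=\frac{2r|z-z_0|}{a|1+rz|(1+rz_0)}\le4\tau'.$$
Hence $|H(rz)|\le4e^{-(1-\varepsilon)\Lambda m}\le4e^\Lambda\lambda^{(1-\varepsilon)^2/\omega}$.

*Conclusion.* For $0<t<k$, apply Lemma D.1 with $z_0=1-t/\kappa$. For $t=0$, use $F_v(0)=g_v(1)$. Since $\eta^2/q\ge\tau'^2a/2$ and $a\kappa\ge k/2$, we obtain
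$$\max_{t<k}|F_v(t)|\le C_2L\big(\lambda^{(1-\varepsilon)^2/\omega}+e^{-ck}\big)$$
for some $c>0$. By (5), the second term is at most the first when $K$ is large.

Set $w=\lambda v/v_0$ and recall that $\lambda/v_0\le\lambda^\varepsilon$. For small $\lambda$, the factor $\lambda^\varepsilon$ absorbs $C_1L$ and $2C_2L$. So $w$ is admissible, and
$$\max_{t<k}|F_w(t)|\le\lambda^{(1-\varepsilon)^2/\omega}\le\lambda^{(1-2\varepsilon)/\omega}.$$
Run this construction with $\varepsilon/2$ in place of $\varepsilon$ and apply Lemma B.1(a). □

### D.3. Number of Experiments

*Proof of Corollary 4.4.* To sample $F_w(t)$, draw a uniform $t$-subset of the cut and take the difference of two bulk experiments. The result is unbiased. It is the sum of a variable in $[-1,1]$ and a centered Gaussian of variance $2$. Averaging $O(\Gamma^{-2}\log(nk))$ fresh samples gives error at most $\Gamma/3$, except with probability $1/(10n^2k)$. Step 1 is handled in the same way. The algorithm uses at most $n^2k$ estimates, so a union bound and Proposition 4.1 prove the first claim.

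For the second claim, take the models of Lemma B.1(a) with the vector $w$ from Appendix D.2. Their noise is centered and independent of the coefficients. Thus, under $\mathrm{do}(\mathbf V_J=x)$, each $j\notin J$ has mean $\sum_{i\in J}x_i\theta_{ij}(J\setminus\{i\})$. The two mean vectors differ in at most one coordinate, by at most $\lambda^{(1-\varepsilon)/\omega}$. Each experiment therefore contributes at most $\frac12\lambda^{2(1-\varepsilon)/\omega}$ to the Kullback–Leibler divergence. The chain rule and Pinsker's inequality give the bound for every adaptive method. □
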